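# THE COMPARISON COST OF SCENARIO SCREENING FOR VALUE-AT-RISK CONFIDENCE INTERVALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhu, Liu, and Kuang (2025) construct a confidence interval (CI) for Value-at-Risk (VaR) by running a paired $t$-test on every pair of $n$ scenarios and resampling the $c$ survivors. We study how far this quadratic cost can be reduced by procedures that see only sample means and test outcomes. A deterministic procedure finds the same survivors with at most $nc$ tests. On certain Gaussian models, every procedure that never errs needs $(1-p-o(1))nc$ tests, where $1-p$ is the VaR level. If failure probability $1/n$ is allowed, the cost for independent scenarios is, with probability close to one, of order at most $\min\{ng,g^2\log n\}$, where $g$ is a high-probability bound on $c$. This order is optimal over all laws of the first-stage data, Gaussian or not, when each scenario has at least $2+(g^2/n)\log n$ samples. Finally, for jointly normal outputs, $O(n\log^2 n)$ expected tests give an asymptotically valid CI without finding the survivors. Under regularity conditions, it is asymptotically no wider than the range of the survivors' true losses.

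## 1 INTRODUCTION

The VaR of a portfolio is a quantile of its future loss. When the loss in a scenario must itself be simulated, VaR is estimated by nested simulation. Research on this problem has mainly sought to reduce the number of inner samples, through budget allocation (Gordy and Juneja 2010), sequential sampling (Broadie et al. 2011), and multilevel methods (Giles and Haji-Ali 2019).

Interval estimation can carry a second cost. Lan et al. (2010) built CIs for expected shortfall by screening scenarios with paired $t$-tests under common random numbers (CRN). Zhu et al. (2025) developed a two-sided screening rule for VaR and reported narrower CIs than those of the bootstrap method of Zhang et al. (2022). However, their rule takes time of order $n^2m$ for $n$ scenarios with $m$ samples each. With their choice $n=1.5\Gamma^{2/3}$, this grows faster than the sampling budget $\Gamma$. At the larger of their two tabulated budgets, their procedure was slower than the bootstrap despite parallel screening.

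The same bottleneck arises in ranking and selection, where screening is standard (Nelson et al. 2001). Ni et al. (2017) compare only some pairs and accept fewer eliminations, and Zhong et al. (2022) redesign the elimination rule. Transitivity of eliminations is also a familiar tool (Zhao et al. 2023). These works concern the best system rather than a quantile.

A second line of work studies selection in partial orders. Maximal elements can be found by presorting and comparing each element only with those already retained (Chomicki et al. 2003). Daskalakis et al. (2011) give sorting and selection bounds in terms of the width of the order, but here the width can be of order $n$ even when few scenarios survive. Geometric range searching (Agarwal et al. 2013) gives subquadratic time for fixed $m$, with an exponent that tends to 2 as $m$ grows.

The difficulty with VaR is that the survivors lie in the middle of the order. Each side of the rule retains a constant fraction of the scenarios, so applying the presorting method to each side remains quadratic. We show that the two sides certify each other: every scenario eliminated as too large beats every scenario eliminated as too small, through a survivor. This leads to three results.

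- **Errorless screening.** The survivors can be found with $nc$ tests (Theorem 1). On certain Gaussian models, no errorless comparison procedure saves more than a fraction $p+o(1)$ of these (Theorem 4).
- **Randomized screening.** For independent scenarios with $c\le g$ with high probability, the optimal worst-case order is $\min\{ng,g^2\log n\}$, provided $m\ge 2+(g^2/n)\log n$ (Theorems 2 and 5). Zhu et al. (2025) tune their procedure to aim for $c$ of order $\sqrt n$, where this cost is $n\log n$.
- **Intervals without the survivors.** Under joint normality and regularity conditions, $O(n\log^2n)$ expected tests give a CI that is asymptotically no wider than theirs would be with a noiseless second stage (Theorem 3).

To our knowledge, these are the first lower bounds for this screening rule and the first upper bounds in terms of the number of survivors.

Section 2 describes the procedures, and Section 3 proves their guarantees. Section 4 gives the lower bounds, and Section 5 concludes.

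## 2 PROCEDURES FOR SCREENING AND INTERVAL CONSTRUCTION

Let $\mathbf Z$ be a scenario, $X$ a simulated loss, and $q$ the $(1-p)$-quantile of $V=\mathbb E[X\mid\mathbf Z]$. Throughout, $p$ and the error probabilities in $\alpha=\alpha_{\rm out}+\alpha_{\rm screen}+\alpha_{\rm est}$ are fixed, constants may depend on them, and $n$ is large. Scenario $i$ has true loss $V_i$ and a row $x_i\in\mathbb R^m$ of $m\ge2$ first-stage samples, with mean $\bar X_i$.

We first restate the rule of Zhu et al. (2025). Write $a=k_{\min}$ and $b=k_{\max}+1$ for their empirical likelihood ranks. A Taylor expansion of their Equation (1) gives
$$a=(1-p)n-\Theta(\sqrt n),\qquad b=(1-p)n+\Theta(\sqrt n).$$
Their two critical values both equal
$$d=t_{m-1,1-\beta},\qquad \beta=\frac{\alpha_{\rm screen}}{b(n-b)+(a-1)(n-a+1)}=\Theta(n^{-2}).$$
Put $y_i=d\,(x_i-\bar X_i\mathbf 1)/\sqrt{m(m-1)}$. The paired $t$-statistic $T_{i,j}$ exceeds $d$ exactly when
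$$\bar X_i-\bar X_j>\|y_i-y_j\|. \tag{1}$$
In this case we say that $i$ *beats* $j$ and write $i\succ j$. We also use (1) when the paired sample variance is zero. Every mean and every vector $y_i\perp\mathbf 1$ arise from some row.

Let $B_i$ count the scenarios that $i$ beats, and let $B_i'$ count those that beat $i$. The rule eliminates
$$\mathcal U=\{i:B_i\ge b\}\quad\text{and}\quad\mathcal D=\{i:B'_i\ge n-a+1\}.$$
The remaining scenarios form the survivor set $\mathcal I$, of size $c$.

A *comparison* of $i$ and $j$ reveals which of them, if either, beats the other. It takes $O(m)$ time. A *comparison procedure* sees all sample means for free and chooses comparisons adaptively.

Relabel the scenarios so that $\bar X_1\le\dots\le\bar X_n$, breaking ties by the original labels. Then $i\succ j$ implies $i>j$. Call $i$ *upper* if $i>b$ and *lower* if $i<a$. Members of $\mathcal U$ are upper, members of $\mathcal D$ are lower, and the window $[a,b]$ always survives.

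It is useful to generalize the rule to any window $[a,b]$ and any reference set $S$ that meets it. An upper scenario is *$S$-eliminated* if it beats at least $|S\cap[1,b]|$ members of $S$. A lower scenario is *$S$-eliminated* if at least $|S\cap[a,n]|$ members of $S$ beat it. Let $\mathcal I(S,a,b)$ contain all scenarios that are not $S$-eliminated. Thus $\mathcal I=\mathcal I([1,n],a,b)$.

**Procedure 1 (exact screening).** The inputs are $S$, $a$, and $b$.

1. **Initialization.** Set $J=S\cap[a,b]$. At any time, $J_+$ and $J_-$ denote the upper and lower members of $J$.
2. **Counting Misses.** For upper $i\notin J$, let $\mu_i$ count the members of $J$ that $i$ does not beat, and call $i$ a *suspect* if $\mu_i>|J_+|$. For lower $i\notin J$, let $\mu_i$ count the members of $J$ that do not beat $i$, and call $i$ a suspect if $\mu_i>|J_-|$.
3. **Growing the Set.** While $S$ contains a suspect, add to $J$ the smallest upper suspect in $S$ or, if there is none, the largest lower suspect in $S$. Compare the new member with all other scenarios, and update the counts and suspects.
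4. **Output.** Return the union of $[a,b]$, $J$, and the remaining suspects.

**Procedure 2 (subsampled screening).** The input is an integer $\tau$ with $1\le\tau\le\min\{\sqrt n,(b-a)/4\}$. Repeat the following round for $h=\tau,2\tau,4\tau,\dots$

1. **Subsampling.** Put each scenario in $S$ independently with probability $\theta=\min\{1,21h\log n/\tau^2\}$.
2. **Coarse Screening.** Compute $R=\mathcal I(S,a-\tau,b+\tau)$ by Procedure 1. Abandon the round if $S$ misses this window, if $|J|$ would exceed $2\theta h$, or if $|R|>h$.
3. **Final Screening.** Delete the scenarios outside $R$, keeping the labels. Run Procedure 1 on the rest with inputs $R,a,b$. Return its output and stop.

**Procedure 3 (interval by probing).** The input is a budget $\Gamma\ge nm+2n$.

1. **Probing.** Independently select each scenario $b+r$ and each scenario $a-r$, for $r\ge1$, with probability $\min\{1,(\log n)/r\}$.
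2. **Certification.** Compare each selected scenario with all others. Keep those in $\mathcal U\cup\mathcal D$, and let $N$ be their number.
3. **Second-Stage Sampling.** Draw $\lfloor(\Gamma-nm)/N\rfloor$ fresh samples for each kept scenario. Compute one-sided $t$ confidence limits at level $1-\alpha_{\rm est}/N$.
4. **Output.** Let $\tilde U$ be the smallest upper limit among the kept members of $\mathcal U$, and $\tilde L$ the largest lower limit among the kept members of $\mathcal D$. A side with no kept member gets an infinite endpoint. Return $[\tilde L,\tilde U]$.

The ideas are as follows. With $S=[1,n]$, Procedure 1 never compares two eliminated scenarios. Procedure 2 brackets the answer with a subsample, as in the selection algorithm of Floyd and Rivest (1975). Procedure 3 spends the second stage on a few *eliminated* scenarios, because any member of $\mathcal U$ already bounds VaR from above with the required confidence.

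## 3 THEORETICAL GUARANTEES

Let $v_-$ and $v_+$ be the smallest and largest true losses in $\mathcal I$, and let $w=v_+-v_-$. The CI of Zhu et al. (2025) is designed to cover $[v_-,v_+]$, and it converges to this interval as the second-stage sample sizes grow. Each result below names the assumptions it uses.

**Assumption 1** Given the common random numbers, the rows, before relabeling, are independent and identically distributed (i.i.d.).

**Assumption 2** The scenarios are i.i.d., and the distribution function of $V$ is continuous and strictly increasing at $q$. Given the scenarios, the $m$ columns of first-stage data are i.i.d. multivariate normal with mean $(V_1,\dots,V_n)$.

**Assumption 3** Near $q$, $V$ has a continuous positive density. Moreover, $\mathrm{Var}(X\mid\mathbf Z)$ is bounded, $\Gamma-nm\ge n\log^3n$, and $w\to0$ in probability.

Assumption 1 holds whenever the scenarios are i.i.d. and $m$ is chosen in advance. Assumption 2 is that of Zhu et al. (2025), with joint normality made explicit because the paired tests use it.

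**Lemma 1.** *The relation $\succ$ is transitive.*

*Proof.* Add (1) for $i\succ j$ and for $j\succ k$, and apply the triangle inequality. □

**Theorem 1.** *On every input, Procedure 1 returns $\mathcal I(S,a,b)$ with at most $n\,|S\cap\mathcal I(S,a,b)|$ comparisons. In particular, it finds $\mathcal I$ with at most $nc$ comparisons, $O(nmc)$ time, and $O(nm)$ memory.*

*Proof.* At any stage, let $u$ be an upper suspect such that $S$ contains no smaller upper suspect. Suppose that $u$ beats an upper scenario $u'\in S\setminus J$. Then $u'<u$, so $u'$ is not a suspect. Lemma 1 gives $\mu_u\le\mu_{u'}\le|J_+|$, a contradiction.

Hence every member of $S$ that $u$ beats lies in $(S\cap[1,b])\cup J_+$. This set contains $J$, so $u$ beats at most
$$|S\cap[1,b]|+|J_+|-\mu_u<|S\cap[1,b]|$$
members of $S$. Thus $u$ is not $S$-eliminated, and the lower side is symmetric. This argument covers every scenario added to $J$ and every suspect left at termination.

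At termination, let $u$ be an upper scenario and $v$ a lower scenario, neither of which is in the output. Since $S$ meets the window,
$$\mu_u+\mu_v\le|J_+|+|J_-|<|J|.$$
Some $j\in J$ therefore satisfies $u\succ j\succ v$, and so $u\succ v$.

It follows that $u$ beats all $|S\cap[1,a)|-|J_-|$ lower members of $S\setminus J$. It also beats at least $|J|-|J_+|$ members of $J$. These numbers sum to $|S\cap[1,b]|$, so $u$ is $S$-eliminated. The lower side is again symmetric, and the output is correct.

Each member of $J$ costs at most $n$ comparisons and $O(n)$ bookkeeping, and $J\subseteq S\cap\mathcal I(S,a,b)$. □

For scale, the larger tabulated experiment of Zhu et al. (2025) has $n\approx43{,}860$ and a window of about 80 scenarios. If only these survive, Theorem 1 replaces about $9.6\times10^8$ comparisons by about $3.5\times10^6$, with an identical CI. The proof also reveals the structure on which the other two procedures rely.

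**Lemma 2.** *On every input, the following hold.*

*(i) Every member of $\mathcal U$ beats every member of $\mathcal D$.*

*(ii) Every member of $\mathcal U$ beats at least $b$ scenarios outside $\mathcal U$. Every member of $\mathcal D$ is beaten by at least $n-a+1$ scenarios outside $\mathcal D$.*

*(iii) If $R\supseteq\mathcal I$, Step 3 of Procedure 2 returns $\mathcal I$ with at most $|R|c$ comparisons.*

*Proof.* Parts (i) and (ii) were shown in the preceding proof, with $S=[1,n]$. In that run, every scenario added to $J$ lies in $\mathcal I\subseteq R$, and no suspect remains at the end. The run restricted to $R$ therefore makes the same additions, which proves (iii). □

Let $\mathcal I^*=\mathcal I([1,n],a-2\tau,b+2\tau)$ be the survivor set for a wider window, and let $c^*=|\mathcal I^*|$.

**Proposition 1.** *On every input, with probability at least $1-1/n$, Procedure 2 returns $\mathcal I$ after $O(n(c^*/\tau)^2\log n)$ comparisons.*

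*Proof.* Fix a round. Let $A_1$ and $A_2$ be disjoint sets with $|A_1|\le h$ and $|A_2|\ge|A_1|+\tau$. Then
$$\mathbb P\big(|S\cap A_2|\le|S\cap A_1|\big)\le n^{-3}. \tag{2}$$
This is trivial if $\theta=1$. Otherwise, shrink $A_2$ to size $|A_1|+\tau$. The difference of the two counts has mean $\theta\tau$ and variance at most $3\theta h$, so Bernstein's inequality gives the bound $\exp(-\theta\tau^2/(7h))=n^{-3}$.

For $u>b+\tau$, define
$$H_u=\{j>b+\tau:u\succ j\},\qquad G_u=\{j\le b+\tau:u\not\succ j\}.$$
Then $B_u=b+\tau+|H_u|-|G_u|$, and $u\notin R$ exactly when $|S\cap H_u|\ge|S\cap G_u|$. We treat the upper side, since the lower side is symmetric.

*Correctness.* Suppose $u\in\mathcal I$. Then $|G_u|\ge|H_u|+\tau$. By Lemma 1, a scenario that beats a member of $\mathcal U$ is itself in $\mathcal U$. Hence $H_u$ consists of upper survivors smaller than $u$.

By (2), each of the $h+1$ smallest upper survivors (all of them, if there are fewer) lies in $R$ except with probability $n^{-3}$. When they all do, $|R|\le h$ forces $R$ to contain every upper survivor. Lemma 2(iii) then shows that a round reaching Step 3 returns $\mathcal I$.

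*Termination.* Suppose $h\ge c^*$ and $B_u\ge b+2\tau$. Then $|H_u|\ge|G_u|+\tau$. Lemma 2(i), applied to the wider window, gives $G_u\subseteq\mathcal I^*$, so $|G_u|\le h$. By (2), $u\notin R$ except with probability $n^{-3}$. Outside these exceptional events, $R\subseteq\mathcal I^*$.

Chernoff bounds show that $S$ meets the window and $|S\cap\mathcal I^*|\le2\theta h$, except with probability $2n^{-7}$. The round then reaches Step 3.

There are $O(\log n)$ rounds, so the total failure probability is $O(n^{-2}\log n)\le1/n$. Otherwise the last round has $h\le2c^*$. Step 2 costs at most $2\theta hn\le42n(h/\tau)^2\log n$ per round, and these bounds grow geometrically. Step 3 costs at most $2(c^*)^2$. □

On arbitrary data, $c^*$ can be far larger than $c$. The next lemma shows that independent scenarios make this unlikely.

**Lemma 3.** *Under Assumption 1, there is a constant $K$, independent of $m$ and of the law of the rows, such that for every $g$,*
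$$\mathbb P(c^*>5g)\le3\,\mathbb P(c>g)+K\big(\tau/\sqrt n+g/n+n^{-1/3}\big).$$

*Proof.* Condition on the common random numbers. The sets $\mathcal U$, $\mathcal D$, and $\mathcal I^*$ do not depend on how ties are broken, so we may break ties in the means by independent uniform variables. Call a row *high* if it falls in the top fraction $p$ of the population in this order, and *low* otherwise.

Take independent i.i.d. sequences of high rows and of low rows. Let $\mathcal X(k)$ consist of the first $k$ high rows and the first $n-k$ low rows. The unordered sample has the law of $\mathcal X=\mathcal X(Y)$, where $Y\sim\mathrm{Bin}(n,p)$ is independent of the sequences.

Put $r=4\tau$ and $\mathcal X'=\mathcal X(\min\{Y+r,n\})$. The binomial law is unimodal, so the total variation distance between $Y$ and $Y+r$ is at most $r\max_k\mathbb P(Y=k)=O(\tau/\sqrt n)$. Thus
$$\mathbb P(c(\mathcal X')>g)\le\mathbb P(c>g)+O(\tau/\sqrt n).$$

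We may restrict to $|Y-pn|\le n^{2/3}$, which fails with probability at most $n^{-1/3}$. Then $\mathcal X'$ is obtained by removing $r$ low rows and adding $r$ high rows. Let $e_1$ count the removed rows outside $\mathcal D(\mathcal X)$, and let $e_2$ count the added rows outside $\mathcal U(\mathcal X')$.

If $c(\mathcal X)\le g$, at most $g+2n^{2/3}$ low rows lie outside $\mathcal D(\mathcal X)$. Given the unordered sample $\mathcal X$, the removed rows are a uniform subset of its low rows. Markov's inequality gives
$$\mathbb P\big(e_1>\tau,\ c(\mathcal X)\le g\big)=O(g/n+n^{-1/3}).$$
The same bound holds for $e_2$ and $\mathcal X'$.

Now suppose that both samples have at most $g$ survivors and that $e_1,e_2\le\tau$. Take $u\in\mathcal U(\mathcal X)$ that is not removed and does not survive in $\mathcal X'$. It beats at least $b-r\ge a$ rows of $\mathcal X'$, so it is not in $\mathcal D(\mathcal X')$. Hence $u\in\mathcal U(\mathcal X')$.

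By Lemma 2(ii), $u$ beats at least $b-e_2$ rows common to both samples. By Lemma 2(i), it beats at least $r-e_1$ removed rows. Therefore $B_u\ge b+2\tau$ in $\mathcal X$. This shows that $|\mathcal U\cap\mathcal I^*|\le g+r$, which is at most $2g$ because $r\le b-a\le c\le g$.

The same argument with $Y-r$ gives $|\mathcal D\cap\mathcal I^*|\le2g$. Together these bounds give $c^*\le5g$. Adding the exceptional probabilities and averaging over the common random numbers completes the proof. □

Write $\varphi(g)=\min\{ng,\,g^2\log n\}$.

**Theorem 2.** *For every $\varepsilon>0$ there are $\eta,K>0$ with the following property for all large $n$. Run Procedure 1 with $S=[1,n]$ and Procedure 2 with $\tau=\lfloor\eta\sqrt n\rfloor$, alternating their comparisons, and return the first answer. On every input, the answer is $\mathcal I$ with probability at least $1-1/n$. Under Assumption 1, for every $g$,*
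$$\mathbb P\big(\text{more than }K\varphi(g)\text{ comparisons are made}\big)\le3\,\mathbb P(c>g)+\varepsilon .$$

*Proof.* Correctness follows from Theorem 1 and Proposition 1. If $g\ge n/\log n$, then $\varphi(g)=ng$, and Theorem 1 gives the bound.

If $g<n/\log n$, choose $\eta$ so small that $\tau$ is admissible and the last term in Lemma 3 is at most $\varepsilon/2$ for large $n$. When $c^*\le5g$, Proposition 1 bounds the cost by $O(\eta^{-2}g^2\log n)$, except with probability $1/n$. □

The procedure needs neither normality nor knowledge of $g$. Its cost can still be large when many scenarios survive. The next theorem shows that the CI does not have to bear this cost.

**Theorem 3.** *Procedure 3 makes $O(n\log^2n)$ comparisons in expectation. Fix a model satisfying Assumption 2, and let $n\to\infty$ with any deterministic $m=m_n\ge2$. Then*
$$\liminf_{n\to\infty}\mathbb P\big(q\in[\tilde L,\tilde U]\big)\ge1-\alpha .$$
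*If Assumption 3 also holds, then for every $\varepsilon>0$,*
$$\mathbb P\big(\tilde L\ge v_--\varepsilon w\ \text{ and }\ \tilde U\le v_++\varepsilon w\big)\to1 .$$

*Proof.* The expected number of selected scenarios is at most $2(1+\log n)\log n$, which gives the cost. Let $V_{(1)}\le\dots\le V_{(n)}$ be the ordered true losses. We call a scenario's position in this order its *true rank*.

*Coverage.* We use the union bound of Lan et al. (2010). If $V_i\le V_j$, then $i\succ j$ has conditional probability at most $\beta$. Hence, with probability at least $1-\alpha_{\rm screen}$, no scenario of true rank at most $b$ beats one of true rank above $b$, and none of true rank below $a$ beats one of true rank at least $a$.

On this event, $V_u\ge V_{(b)}$ for all $u\in\mathcal U$, and $V_v\le V_{(a)}$ for all $v\in\mathcal D$. The $N$ second-stage limits used in Step 4 all hold with probability at least $1-\alpha_{\rm est}$. Finally, Proposition 1 of Zhu et al. (2025) states that $\mathbb P(V_{(a)}\le q\le V_{(b)})\to1-\alpha_{\rm out}$. A union bound gives the coverage.

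*Most scenarios have small errors.* Let $T$ have the $t$-distribution with $m-1$ degrees of freedom. By Craig (1991), a standard normal $\xi$ satisfies $\mathbb P(|\xi|>x)=\mathbb E\exp(-x^2/(2\sin^2\Psi))$ for $x\ge0$, with $\Psi$ uniform on $(0,\pi/2)$. Conditioning on the denominator of $T$ gives $\mathbb P(|T|>x)=\mathbb Ee^{-x^2A}$ for a positive random variable $A$. Jensen's inequality yields
$$\mathbb P(|T|>0.9d)\le\mathbb P(|T|>d)^{0.81}=(2\beta)^{0.81}.$$

Call $i$ *regular* if $|\bar X_i-\bar X_j-(V_i-V_j)|\le0.9\|y_i-y_j\|$ for all $j$. The expected number of irregular scenarios is at most $n^2(2\beta)^{0.81}=O(n^{0.38})$. With probability tending to one, there are at most $n^{0.4}$ of them. If $i\succ j$ and either scenario is regular, then (1) gives
$$0<0.1(\bar X_i-\bar X_j)\le V_i-V_j\le1.9(\bar X_i-\bar X_j). \tag{3}$$

Let $f$ be the density at $q$. Apply Chernoff bounds to cells of length $n^{-3/4}$ in a small fixed neighborhood of $q$. With probability tending to one, every interval of length $\ell\ge n^{-2/3}$ in that neighborhood contains between $fn\ell/2$ and $2fn\ell$ true losses. We work on these events and assume $\varepsilon\le1$.

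*Many members of $\mathcal U$ are close to $v_+$.* By (3), regular members of $\mathcal U$ have true rank above $b$, and regular members of $\mathcal D$ have true rank below $a$. Thus at least $(b-a)/2$ scenarios with true rank in $[a,b]$ survive. It follows that every regular scenario with loss above $v_+$ is in $\mathcal U$, and every regular scenario with loss below $v_-$ is in $\mathcal D$.

Since $w\to0$ and $V_{(a)},V_{(b)}\to q$ in probability, $v_-$ and $v_+$ also tend to $q$. Put $M=fnw$. The counting bound gives $M=\Omega(\sqrt n)$ and $c\le2M$.

Let $W$ be the set of regular scenarios with loss in $(v_+,v_++\varepsilon w]$. Then $W\subseteq\mathcal U$ and $|W|\ge\varepsilon M/3$. There is also a regular $j\in\mathcal D$ with $V_j\in[v_--w,v_-)$.

*One of them is selected.* Fix $u'\in W$, and let $u\le u'$ be a regular member of $\mathcal U$. By Lemma 2(i), both beat $j$. Hence (3) gives
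$$0<V_u-V_j\le1.9(\bar X_u-\bar X_j)\le1.9(\bar X_{u'}-\bar X_j)\le19(V_{u'}-V_j)\le57w .$$
There are at most $114M$ such scenarios $u$. Every other index in $(b,u']$ is a survivor or is irregular, so $u'\le b+117M$.

Each member of $W$ is therefore selected with probability at least $\min\{1,\log n/(117M)\}$. The probability that none is selected is at most $n^{-\varepsilon/351}$, which tends to zero.

Since $N=O_P(\log^2n)$, the upper limit for the first selected member of $W$ exceeds its true loss by
$$O_P\Big(\sqrt{N\log(N+1)/(\Gamma-nm)}\Big)=o_P(n^{-1/2})=o_P(w).$$
Thus $\tilde U\le v_++2\varepsilon w$ with probability tending to one. The lower endpoint is symmetric, and $\varepsilon$ is arbitrary. □

Because $nm\le\Gamma$, the whole of Procedure 3 runs in expected time $O(\Gamma\log^2\Gamma)$, however many scenarios would have survived.

## 4 LOWER BOUNDS

We now show that Theorems 1 and 2 leave little room for improvement. Call a procedure *errorless* if it returns $\mathcal I$ on every input and for every value of its internal randomness. The first bound holds on typical data from a one-factor Gaussian model.

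**Theorem 4.** *Let $m=m_n\ge2$, and let $g=g_n\le pn$ satisfy $g/\sqrt n\to\infty$. There are models, one for each $n$, that satisfy Assumptions 1 and 2 and have the following property. With probability tending to one, $c=(1+o(1))g$, and every errorless comparison procedure makes at least $(1-p-o(1))\,nc$ comparisons.*

*Proof.* Put $s=(g\sqrt n)^{1/2}$, so that $\sqrt n=o(s)$ and $s=o(g)$. A scenario consists of a level $\ell\in\{-1,0,1\}$ and an independent uniform variable $W\in(0,1)$. The bottom, middle, and top levels have probabilities $1-p-s/n$, $g/n$, and $p+(s-g)/n$. Let
$$X=\ell+\zeta W(\eta+\xi),$$
where the standard normal $\xi$ is the common random number and $\zeta,\eta\in(0,1)$. Then $V=\ell+\zeta\eta W$, and $q$ lies in the interior of the middle cluster. Both assumptions hold.

Within a level, every $|T_{i,j}|$ equals the absolute $t$-statistic of $\eta+\xi_1,\dots,\eta+\xi_m$. Choose $\eta$ so small that this exceeds $d$ with probability at most $3\beta$. Then choose $\zeta$ so small that, with probability at least $1-1/n$, all $|\bar X_i-\ell_i|$ and $\|y_i\|$ are at most $0.05$.

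With probability tending to one, $i\succ j$ then holds exactly when $\ell_i>\ell_j$. Moreover, the bottom level has $n_0=(1-p)n-(1+o(1))s<a$ members, and the middle level has $n_1=(1+o(1))g$ members, so $n_0+n_1\ge b$. Hence $\mathcal I$ is exactly the middle level.

Fix a run of an errorless procedure and a bottom scenario $v$. Let $A$ be the set of middle scenarios that were never compared with $v$. Take a unit vector $e\perp\mathbf 1$. Keep all the means, replace $y_v$ by $y_v-\frac23e$, and replace $y_j$ by $y_j+\frac23e$ for every $j\in A$.

Distances within $A$ are unchanged. The distance between a moved and an unmoved scenario lies in $[0.56,0.77]$. Means differ by at most $0.1$ within a level and by at least $0.9$ across levels, so the outcomes for these pairs are unchanged too. The distance from $v$ to a member of $A$ now exceeds $1.2$, while their means differ by at most $1.1$.

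Thus the only change is that the members of $A$ no longer beat $v$. The procedure sees the same information as before and again eliminates $v$. Since it is errorless,
$$n-n_0-|A|\ge n-a+1,\qquad\text{so}\qquad|A|\le a-1-n_0=o(g).$$
Each of the $n_0$ bottom scenarios was therefore compared with at least $(1-o(1))c$ middle scenarios. □

For 99% VaR, Procedure 1 is thus within about 1% of the best possible comparison count on these models. One might hope to save more by using the numerical values of the statistics. The next result limits that saving in the worst case.

**Proposition 2.** *Let $k=\lfloor(m-1)/2\rfloor\ge1$ and $b-a+1\le c\le n-a+1$. Suppose that all sample variances are free and that a comparison reveals the value of $T_{i,j}$. There is an input with $c$ survivors on which every errorless procedure makes at least $(a-1)\min\{c,k\}/2$ comparisons.*

*Proof.* Take $a-1$ bottom scenarios with mean $-\sqrt2-\eta$, where $\eta>0$. Take $c$ middle scenarios with mean $0$, and give the rest mean $3$. Choose two orthogonal $k$-dimensional subspaces of $\mathbf 1^\perp$. Let the middle $y_j$ be unit vectors in the first and all other $y_i$ be unit vectors in the second, with any set of at most $k$ of them linearly independent. Each level beats the levels below it, so exactly the middle scenarios survive.

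Suppose that a bottom scenario $v$ is compared with fewer than $\min\{c,k\}$ partners. Then some middle $j$ is not a partner. The first subspace contains a unit vector $e$ that is orthogonal to all middle partners and has $\langle e,y_j\rangle<0$. Also, $y_v$ has a nonzero component $z$ orthogonal to the span of its other partners.

Replace $y_v$ by $y_v-z+\|z\|e$. This preserves its norm and its inner products with all partners, so the procedure observes no change. However, its distance to $y_j$ becomes strictly larger than $\sqrt2$.

There are finitely many choices of $v$ and its partner set, so we can fix $\eta$ in advance below all these increases. Then $j$ no longer beats $v$, so $v$ survives and the procedure errs. Hence every bottom scenario has at least $\min\{c,k\}$ partners. Each comparison serves at most two bottom scenarios. □

We turn to procedures that may err. The next proof hides a few survivors among many eliminated scenarios. Its logarithmic factor has the same origin as in noisy search and sequential sparse recovery (Feige et al. 1994; Malloy and Nowak 2014).

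**Theorem 5.** *For every $\varepsilon>0$ there are $K,\kappa>0$ such that the following holds for all large $n$. Let $K\sqrt n\le g\le n$ and $m\ge2+(g^2/n)\log n$. There is a law on $\mathbb R^m$ such that, for i.i.d. rows with this law, $\mathbb P(c>g)\le\varepsilon$, and every randomized comparison procedure has probability at most $\varepsilon$ of returning $\mathcal I$ within $\kappa\varphi(g)$ comparisons.*

*Proof.* Let $L\ge32$ be a large constant such that $a$ and $b$ are within $L\sqrt n/32$ of $(1-p)n$. Put
$$G=\frac{p(1-p)g}{48},\qquad\eta=\frac{L\sqrt n}{G},\qquad k=\Big\lceil\frac{2\log n}{\eta^2}\Big\rceil.$$
Choose $K$ so that $\eta\le1/4$. Since $k\le m-1$, there are orthonormal vectors $e_1,\dots,e_k\perp\mathbf 1$. Draw each row as follows.

| Level | Probability | Mean | Vector $y$ |
|---|---|---|---|
| Bottom | $1-p-G/(2n)$ | $-3$ | $e_1$ |
| Middle | $G/n$ | $0$ | $e_r$, with a uniform label $r\in\{1,\dots,k\}$ |
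| Top | $p-G/(2n)$ | $\sqrt2$ | $k^{-1/2}\sum_r s_re_r$, with signs $s_r=\pm1$ |

A top scenario is *special* with probability $n^{-1/2}$ and *ordinary* otherwise. Given its type, its signs are independent. Each sign is positive with probability $1/2-\eta$ if the scenario is special and $1/2+\eta$ if it is ordinary.

No scenario beats another in its own level, and every middle or top scenario beats every bottom one. The squared distance from a top scenario to a middle scenario with label $r$ is $2-2s_r/\sqrt k$. The former therefore beats the latter exactly when $s_r=1$. We reveal all levels and middle labels for free, so that each comparison reveals at most one sign.

*There are few survivors.* Let $n_0,n_1,n_2$ be the sizes of the bottom, middle, and top levels. By Chebyshev's inequality, with probability at least $1-256/L^2-o(1)$,
$$|n_0+n_1/2-(1-p)n|\le L\sqrt n/32,\qquad G/2\le n_1\le2G,\qquad n_2\ge pn/2 .$$
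Condition on an assignment of levels with these properties. Since $G\ge4L\sqrt n$, we have $n_0<a$, so all bottom scenarios are eliminated.

Also $n_1\eta/4\ge L\sqrt n/8$. A top scenario is therefore eliminated if it beats a fraction at least $1/2+\eta/4$ of the middle level, and it survives if that fraction is at most $1/2-\eta/4$. Apply Hoeffding's inequality to its signs with deviation $\eta/2$, and then to the middle labels with deviation $\eta/4$. An ordinary scenario survives, or a special one is eliminated, with conditional probability at most
$$\delta=n^{-1}+\exp\big(-L^2n/(16G)\big).$$
The expected number of top survivors is at most $\sqrt n+1+16G/L^2\le G/L$. Hence $c\le3G\le g$ with probability at least $1-1/L$.

*Many scenarios remain in doubt.* Put $\Lambda=\min\{\log n,n/G\}$ and $h=\Lambda/(100\eta^2)$. Stop the procedure, with an arbitrary output, before its number of comparisons exceeds
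$$\frac{pnh}{4}=\frac{p\,\varphi(G)}{400L^2}.$$
This number is at least $\kappa\varphi(g)$ for a suitable $\kappa$. At least $n_2/2$ top scenarios then have at most $h$ signs revealed.

Let $\mathcal F$ record the free information, the internal randomness, and the comparison outcomes. For a top scenario $u$, put $P_u=\mathbb P(u\in\mathcal I\mid\mathcal F)$. Let $E_u$ be the event that at most $h$ signs of $u$ are revealed and $P_u<n^{-3/4}$. Since $E_u\in\mathcal F$, we have $\mathbb P(E_u,\,u\in\mathcal I)\le n^{-3/4}$. Consequently,
$$\mathbb P(E_u\mid u\text{ special})\le n^{-1/4}+\delta .$$

We may generate the signs of $u$ in the order in which they are requested. Then $E_u$ depends on this sequence only through its first $\lfloor h\rfloor$ terms. The chi-square divergence between the two laws of one sign is $4\eta^2/(1/4-\eta^2)\le22\eta^2$. The Cauchy–Schwarz inequality gives
$$\mathbb P(E_u\mid u\text{ ordinary})^2\le e^{0.22\Lambda}(n^{-1/4}+\delta)\le2n^{-0.03}+e^{1-L^2/16}.$$

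Thus $\mathbb P(E_u)\le\varepsilon/16$ for large $L$ and $n$. By Markov's inequality, with probability at least $1-\varepsilon/4$, at most $n_2/4$ of the events $E_u$ occur. In that case at least $n_2/4\ge pn/8$ top scenarios have $P_u\ge n^{-3/4}$.

*The output misses a survivor.* An output of size greater than $3G$ is correct only if $c>3G$. Any other output has size at most $3G\le pn/16$, so it omits at least $pn/16$ top scenarios with $P_u\ge n^{-3/4}$.

Given the levels and labels, the survival of a top scenario depends only on its own signs. Given also the internal randomness, a transcript fixes some signs of each top scenario separately. The survival events are therefore independent given $\mathcal F$. The conditional probability that no omitted scenario survives is at most $(1-n^{-3/4})^{pn/16}=o(1)$.

The total success probability is at most $256/L^2+1/L+\varepsilon/4+o(1)$. For large $L$ and $n$, this is below $\varepsilon$, and so is $\mathbb P(c>g)$. □

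Theorem 5 matches Theorem 2 up to constants, including the logarithm, over the laws allowed by Assumption 1. When $g$ is of order $\sqrt n$, it requires only that $m$ be at least a constant multiple of $\log n$. The hard law is a worst case for the rows given the common random numbers. We do not claim that it is typical under Assumption 2.

## 5 CONCLUSIONS

The screening rule of Zhu et al. (2025) can be evaluated without testing all pairs. Errorless comparison procedures need only $nc$ tests, and on some Gaussian models they cannot save more than a fraction $p+o(1)$ of these. For independent scenarios, allowing a small failure probability gives the order $\min\{ng,g^2\log n\}$, which is optimal in the worst case when $m\ge2+(g^2/n)\log n$. Under joint normality and regularity conditions, a CI asymptotically no wider than the range of the survivors' true losses can be computed in time nearly linear in the sampling budget.

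Our lower bounds count comparisons, so they do not bound the running time of algorithms that process the sample vectors in other ways. The optimal randomized cost within the Gaussian class remains open. We have not run numerical experiments, and the constants in Procedure 2 have not been tuned.
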